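\documentclass[10pt,a4paper]{article}

\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[algosection,algoruled,vlined]{algorithm2e}
\DontPrintSemicolon

\newcommand{\Ins}{\textsc{Insert}}
\newcommand{\Dmin}{\textsc{DeleteMin}}
\newcommand{\Dmax}{\textsc{DeleteMax}}
\newcommand{\Oh}{\mathcal{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A short proof of the near-linear time bound for local heating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the local heating problem, an on/off boiler fills a bounded buffer from a given initial state, and known heat demands have to be met at minimum cost under known prices. Fink and Hurink solved the problem for $T$ time intervals in time $\Oh(T\alpha(T))$, provided that the intervals are given sorted by price; $\alpha$ is the inverse Ackermann function. We give a short proof of this result. An optimal plan is produced by one pass with a double-ended priority queue. The two ends of a queue with $m$ elements cannot influence each other within $m$ deletions, so the pass splits into instances of the textbook off-line minimum problem. Combined with a recent theorem on heap evaluation, the same splitting gives time $\Oh(T)$ without any sorting.
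\end{abstract}

\section{Introduction}

A boiler connected to a hot water tank does not have to run when the water is used. If the price of electricity varies, heat can be produced in cheap periods and stored, as long as the tank neither overflows nor runs empty. Fink and Hurink \cite{FH20} showed that, once the periods are sorted by price, a cheapest plan for an on/off boiler can be found in almost linear time.

Their greedy algorithm visits the periods in order of price and updates two sequences of bounds after each choice. Optimality is proved by an exchange argument with several cases. The running time rests on three coupled disjoint-set structures, one of which tracks the local minima of the difference of the two sequences. In this paper we visit the periods in order of time instead. The bounds then never change, optimality follows from one invariant, and union-find is needed only for a textbook task.

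\subsection{Problem statement and results}

We use the model of \cite{FH20} and write $[t]=\{1,\dots,t\}$. In each time interval $t\in[T]$ the boiler is either off ($x_t=0$) or on ($x_t=1$). When it is on, it produces $H>0$ units of heat at price $P_t$, which may have either sign. The demand is $D_t$, and the buffer holds $s_t$ units when the interval starts. The \emph{local heating problem} is to minimize $\sum_t P_tx_t$ subject to
\begin{equation}\label{eq:model}
s_{t+1}=s_t+Hx_t-D_t,\qquad L_{t+1}\le s_{t+1}\le U_{t+1},\qquad x_t\in\{0,1\}\qquad\text{for } t\in[T].
\end{equation}
The initial state $s_1$, the bounds $L_t,U_t$, the demands and the prices are given in advance. Arithmetic operations, rounding and comparisons take unit time.

The main result of \cite{FH20} is that an optimal plan can be found in time $\Oh(T\alpha(T))$ if the input includes a list of the intervals sorted by price. We prove this as Theorem~\ref{thm:main}. The proof occupies Sections~\ref{sec:reform}--\ref{sec:uf}. The only outside fact it uses, also used in \cite{FH20}, is that $\Oh(n)$ union and find operations on $n$ elements take time $\Oh(n\alpha(n))$ \cite{Tarjan}.

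Two supplements follow, and the main proof depends on neither. Corollary~\ref{cor:linear} uses a theorem of \cite{BGK} to obtain time $\Oh(T)$ for unsorted prices. Section~\ref{sec:same} shows that our plan is exactly the one selected by the greedy rule of \cite{FH20}. Thus the optimality of that rule and the time bound for computing its output are both recovered, with a different implementation.

\section{Related works}

The closest work is \cite{FH20}, which improves an $\Oh(T^2)$ dynamic program by the same authors \cite{FH15}. The reformulation in Section~\ref{sec:reform} is theirs. The problem is a special case of resource allocation with nested lower and upper constraints, which Vidal, Gribel and Jaillet \cite{VGJ} solve in time $\Oh(T\log T)$ for linear costs.

The pass in Section~\ref{sec:greedy} is the unit-step case of a known technique, in which the convex value function of a dynamic program is stored as the sorted collection of its slopes. See Tseng and Luo \cite{TL} and, for energy storage, Girard \cite{Girard}. In programming contests it is known as the slope trick. With an ordinary double-ended priority queue it takes time $\Oh(T\log T)$.

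Lemma~\ref{lem:offline} is the classical union-find solution of the off-line minimum problem; see \cite{HU} and \cite[Problem 21-1]{CLRS}. Gabow and Tarjan \cite{GT} reduced its running time to linear on a random access machine. Berendsohn, Gorbachev and Kozma \cite{BGK} recently showed that the set of deleted elements can be found in linear time even without the sorted order, and they credit a related independent result to G\"orgens. They also use, for a one-sided scheduling problem, the observation that a counter suffices to write down the queue operations in advance. All these off-line results concern deletions at one end.

Double-ended queues are often built from two single-ended ones, for instance by keeping the small and the large elements apart and rebuilding from time to time \cite{EJK}. Our passage from two ends to one (Lemma~\ref{lem:separate} and the blocks in Theorem~\ref{thm:main}) is an off-line relative of such rebuilding. We have not found it in the literature in this form, and it is the step that makes the short proof possible.

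\section{Reformulation of the problem}\label{sec:reform}

We identify a plan with the set $X=\{t: x_t=1\}$, whose cost is $\sum_{t\in X}P_t$. Since $s_{t+1}=s_1+H\,|X\cap[t]|-\sum_{i\le t}D_i$, the plan is feasible if and only if
\begin{equation}\label{eq:bounds}
A_t\le |X\cap[t]|\le B_t\qquad\text{for all } t\in[T],
\end{equation}
where
\[
A_t=\Bigl\lceil \frac{L_{t+1}-s_1+\sum_{i\le t}D_i}{H}\Bigr\rceil,\qquad
B_t=\Bigl\lfloor \frac{U_{t+1}-s_1+\sum_{i\le t}D_i}{H}\Bigr\rfloor .
\]
These integers are computed in time $\Oh(T)$. Our algorithm needs no further property of them.

Ties between prices are broken by position in the sorted list, so that of any two intervals one is \emph{cheaper} than the other.

\section{Greedy algorithm}\label{sec:greedy}

The algorithm keeps a set $S$ of intervals in which the boiler will run and a queue $Q$ of undecided intervals. It uses three operations:
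\begin{itemize}\itemsep=0em
\item $\Ins(t)$ adds $t$ to $Q$;
\item \Dmin{} moves the cheapest element of $Q$ to $S$;
\item \Dmax{} discards the most expensive element of $Q$.
\end{itemize}
If a deletion is requested while $Q$ is empty, the algorithm stops and reports infeasibility.

\begin{algorithm}[ht]
\caption{Greedy algorithm in order of time.\label{alg:sweep}}
$S:=\emptyset$, $Q:=\emptyset$\;
\For{$t=1,\dots,T$}{
  $\Ins(t)$\;
  \lWhile{$|S|<A_t$}{\Dmin}
  \lWhile{$|S|+|Q|>B_t$}{\Dmax}
}
\KwRet{$S\cup\{t\in Q: P_t<0\}$}
\end{algorithm}

\begin{lemma}\label{lem:correct}
Algorithm~\ref{alg:sweep} returns an optimal plan if a feasible plan exists, and reports infeasibility otherwise.
\end{lemma}

\begin{proof}
For the analysis we maintain a family $\mathcal F$ of sets, initially $\{\emptyset\}$. The operation $\Ins(t)$ adds to $\mathcal F$ the set $X\cup\{t\}$ for every $X\in\mathcal F$. A \Dmin{} drops all members of size $|S|$, and a \Dmax{} drops all members of size $|S|+|Q|$, the sizes being taken before the operation. Let $Q_j$ consist of the $j$ cheapest elements of $Q$. We claim the following invariant.
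\begin{quote}
Every member of $\mathcal F$ has size between $|S|$ and $|S|+|Q|$. For $j=0,\dots,|Q|$, the set $S\cup Q_j$ is a member of minimum cost among those of its size.
\end{quote}
It holds at the start. After $\Ins(t)$, the minimum cost for size $|S|+j$ is attained by $S\cup Q_j$ or by $S\cup Q_{j-1}\cup\{t\}$. Here $Q$ is the old queue, and an undefined candidate is omitted. Each candidate consists of $S$ and $j$ elements of $Q\cup\{t\}$, and one of them uses the $j$ cheapest. So the invariant is preserved. A deletion from a nonempty queue removes the first or the last set of the chain $S\cup Q_0\subset\dots\subset S\cup Q_{|Q|}$, along with all members of that size. This also preserves the invariant. A deletion requested from an empty queue makes $\mathcal F$ empty.

Every set dropped in iteration $t$ has size below $A_t$ or above $B_t$, and no such set remains when the two loops end. By induction, after iteration $t$ the family $\mathcal F$ consists of all subsets of $[t]$ that satisfy the first $t$ constraints of \eqref{eq:bounds}. Hence the problem is infeasible if the algorithm stops early. Otherwise the final chain contains an optimal plan, and a set of minimum cost in the chain is obtained by adding to $S$ the elements of $Q$ with negative price.
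\end{proof}

\section{Union-find}\label{sec:uf}

To execute Algorithm~\ref{alg:sweep} quickly, we first show that the two ends of the queue can be treated separately for a while.

\begin{lemma}\label{lem:separate}
Let a sequence of operations with at most $m$ deletions be applied to a queue with $m$ elements. Then every \Dmin{} removes the same element as it would if all \Dmax{} operations were left out, and vice versa.
\end{lemma}

\begin{proof}
Consider a \Dmin{}, and assume the claim for the earlier ones. Leaving out the \Dmax{} operations then adds to the current queue exactly the elements they have discarded so far. Fewer than $m$ deletions have taken place, so one of the $m$ initial elements, say $q$, is still in the queue. Every discarded element was the maximum of a queue containing $q$, and is therefore more expensive than $q$. Adding such elements does not change the minimum. The other statement is symmetric.
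\end{proof}

Deletions at a single end are handled by the classical method.

\begin{lemma}\label{lem:offline}
Given a sequence of $n$ operations \Ins{} and \Dmin{} on an initially empty queue, and a sorted list of the inserted elements, the deleted elements can be found in time $\Oh(n\alpha(n))$.
\end{lemma}

\begin{proof}
While an element $e$ is in the queue, each \Dmin{} removes $e$ or a cheaper element. Hence $e$ is removed by the first \Dmin{} after its insertion that does not remove a cheaper element, and it stays if there is none. So we go through the elements from the cheapest one, and assign each to the first unassigned \Dmin{} after its insertion, if there is one.

Call a position of the sequence \emph{free} if it holds an unassigned \Dmin{}, and add a position $n+1$ that is always free. Group the positions by the first free position at or after them, and label each group by that position. One find gives the label $p$ for the position of $\Ins(e)$. If $p\le n$, we assign $e$ to $p$ and unite the group of $p$ with the group of $p+1$, keeping the label of the latter. Including the initial grouping, this takes $\Oh(n)$ unions and finds.
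\end{proof}

\begin{theorem}\label{thm:main}
Given the time intervals sorted by price, the output of Algorithm~\ref{alg:sweep} can be computed in time $\Oh(T\alpha(T))$. Hence, within this time, one finds an optimal solution of the local heating problem or detects that no feasible solution exists.
\end{theorem}

\begin{proof}
The loop conditions involve only $|S|$ and $|Q|$. Using two counters, we therefore obtain in time $\Oh(T)$ the whole sequence of at most $2T$ operations and the size of $Q$ before each of them. If a deletion meets an empty queue, we report infeasibility.

Otherwise, cut the sequence into blocks. A block that starts with $|Q|=m$ consists of the next $m+1$ operations, or of all remaining ones if there are fewer. It contains at most $m$ deletions, since $m+1$ deletions in a row would meet an empty queue. One pass through the sorted list of intervals gives, for every block, a sorted list of the intervals inserted in that block.

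We process the blocks in order and keep $Q$ as a sorted list. For a block that starts with $|Q|=m$ we do the following.
\begin{enumerate}\itemsep=0em
\item Merge $Q$ with the list of the block.
\item Apply Lemma~\ref{lem:offline} to the sequence that inserts the $m$ elements of $Q$ and then performs the block without its \Dmax{} operations. By Lemma~\ref{lem:separate}, this gives the intervals that the block moves to $S$.
\item Do the same with the order reversed and the \Dmin{} operations left out instead. This gives the intervals that the block discards.
\item Remove both sets from the merged list. What remains is the new $Q$, in sorted order.
\end{enumerate}
These steps take time $\Oh((m+1)\alpha(T))$. The number $m+1$ is the length of the block, except possibly for the last block, where it is at most $T+1$. These numbers thus sum to at most $3T+1$, and we obtain the final $S$ and $Q$ in time $\Oh(T\alpha(T))$. The second statement follows from Lemma~\ref{lem:correct}.
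\end{proof}

This completes the proof of the main result. The sorted order served only as input to Lemma~\ref{lem:offline}, and the following deeper result can take the place of that lemma \cite[Theorem 1.1]{BGK}: there is a deterministic comparison-based algorithm which, given $n$ insert and delete-min operations with distinct keys on an initially empty heap, finds the set of remaining elements in time $\Oh(n)$.

\begin{corollary}\label{cor:linear}
The local heating problem can be solved deterministically in time $\Oh(T)$, even if the intervals are not given sorted by price.
\end{corollary}

\begin{proof}
Order the intervals lexicographically by $(P_t,t)$, and follow the proof of Theorem~\ref{thm:main} with unsorted lists. In steps 2 and 3, use the quoted algorithm and take the complement of the remaining elements. Each block then takes time $\Oh(m+1)$.
\end{proof}

\section{Greedy algorithm in order of price}\label{sec:same}

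For completeness, we compare our plan with the one of \cite{FH20}. Their algorithm takes bounds $A=(A_t)_t$ and $B=(B_t)_t$ in \emph{normal form}: $A_0=B_0=0$, $A\le B$, and both sequences have increments in $\{0,1\}$. A \emph{step} of such a sequence is an index at which it increases. To \emph{remove} a step means to subtract one from all entries from that index on. The algorithm starts with $X=\emptyset$, scans the sorted list, and \emph{accepts} $t$ if
\begin{equation}\label{eq:accept}
A_{t-1}<B_t\quad\text{and}\quad(A_{t-1}<A_T\ \text{ or }\ P_t<0).
\end{equation}
In that case it adds $t$ to $X$, removes the last step $b\le t$ of $B$, and removes the first step $a\ge t$ of $A$. If $A$ has no such step, it is left unchanged and we put $a=T+1$.

\begin{theorem}
For bounds in normal form and the same sorted list, this algorithm returns the same plan as Algorithm~\ref{alg:sweep}. In particular, its output is optimal and can be computed in time $\Oh(T\alpha(T))$.
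\end{theorem}

\begin{proof}
We first verify the meaning of the updates, as in \cite[Lemma 4.3]{FH20}. At all times the bounds are in normal form, $X$ contains no step of $A$, and a set $Z$ disjoint from $X$ satisfies the current bounds if and only if $X\cup Z$ is a feasible plan. Indeed, let $t$ be accepted. The difference $B_i-A_i$ decreases only for $b\le i<a$, where $A_i\le A_{t-1}<B_t\le B_i$. If $t$ is a step of $A$, it is removed. Finally, moving $t$ from $Z$ to $X$ amounts to lowering both bounds by one for $i\ge t$. The updated bounds differ from these only in demanding $|Z\cap[i]|\ge A_{t-1}$ for $t\le i<a$ and $|Z\cap[i]|\le B_t-1$ for $b\le i<t$. These demands already follow from the bounds at $t-1$ and at $t$. In particular, $X$ together with the steps of the current $A$ is always a feasible plan.

Let $Y$ be the output of Algorithm~\ref{alg:sweep}. It depends on the prices only through the sorted list and the set of negative prices. For an initial segment $E$ of the list, this has two consequences.
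\begin{itemize}\itemsep=0em
\item[(a)] If all prices in $E$ are negative, then $Y$ maximizes $|Y\cap E|$ among feasible plans.
\item[(b)] If no price outside $E$ is negative, then $Y$ minimizes $|Y\setminus E|$ among feasible plans.
\end{itemize}
To see this, apply Lemma~\ref{lem:correct} to the prices $\varepsilon P-\mathbf 1_E$ and $\varepsilon P+\mathbf 1_{[T]\setminus E}$, respectively, and let $\varepsilon\downarrow0$.

Now let $E$ be the set of intervals scanned before $t$, and assume by induction that $X=Y\cap E$. Then $Y\setminus E$ satisfies the current bounds $A,B$. If $t\in Y$, this gives $A_{t-1}<B_t$. Moreover, if we had $A_{t-1}=A_T$ and $P_t\ge0$, then $Y\setminus\{t\}$ would be feasible, contrary to (b). So $t$ is accepted.

Conversely, let $t$ be accepted, and put $E'=E\cup\{t\}$. The plan $X\cup\{t\}\cup Z$ is feasible, where $Z$ is the set of steps of $A$ after the update. If $P_t<0$, then (a) gives $|Y\cap E'|>|X|$. If $P_t\ge0$, then a step of $A$ is removed by \eqref{eq:accept}, and (b) gives $|Y\setminus E'|\le|Z|<A_T\le|Y\setminus E|$, with $A_T$ taken before the update. In both cases $t\in Y$.
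\end{proof}

\section{Conclusion}

The local heating problem amounts to evaluating a sequence of double-ended queue operations that is known in advance. Cutting this sequence into blocks about as long as the queue separates the two ends. With sorted prices, the bound $\Oh(T\alpha(T))$ then follows from the off-line minimum algorithm.

The argument does not cover the continuous variant $0\le x_t\le1$ raised in \cite{FH20}. There the bounds determine the total undecided amount but not the number of undecided intervals, so our blocks cannot be fixed in advance.

\begin{thebibliography}{99}

\bibitem{BGK}
B.~A. Berendsohn, E.~Gorbachev, and L.~Kozma.
\newblock The sync heap: Delete first, ask questions later.
\newblock arXiv:2608.07134, 2026.

\bibitem{CLRS}
T.~H. Cormen, C.~E. Leiserson, R.~L. Rivest, and C.~Stein.
\newblock {\em Introduction to Algorithms}.
\newblock MIT Press, second edition, 2001.

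\bibitem{EJK}
A.~Elmasry, C.~Jensen, and J.~Katajainen.
\newblock Two new methods for constructing double-ended priority queues from priority queues.
\newblock {\em Computing}, 83(4):193--204, 2008.

\bibitem{FH15}
J.~Fink and J.~L. Hurink.
\newblock Minimizing costs is easier than minimizing peaks when supplying the heat demand of a group of houses.
\newblock {\em European Journal of Operational Research}, 242:644--650, 2015.

\bibitem{FH20}
J.~Fink and J.~L. Hurink.
\newblock A greedy algorithm for local heating.
\newblock arXiv preprint, January 2020.

\bibitem{GT}
H.~N. Gabow and R.~E. Tarjan.
\newblock A linear-time algorithm for a special case of disjoint set union.
\newblock {\em Journal of Computer and System Sciences}, 30(2):209--221, 1985.

\bibitem{Girard}
R.~Girard.
\newblock Exact value functions and sensitivities for energy storage by fast Legendre transforms.
\newblock arXiv:2610.31213, 2026.

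\bibitem{HU}
J.~E. Hopcroft and J.~D. Ullman.
\newblock Set merging algorithms.
\newblock {\em SIAM Journal on Computing}, 2(4):294--303, 1973.

\bibitem{Tarjan}
R.~E. Tarjan.
\newblock Efficiency of a good but not linear set union algorithm.
\newblock {\em Journal of the ACM}, 22(2):215--225, 1975.

\bibitem{TL}
P.~Tseng and Z.-Q. Luo.
\newblock On computing the nested sums and infimal convolutions of convex piecewise-linear functions.
\newblock {\em Journal of Algorithms}, 21(2):240--266, 1996.

\bibitem{VGJ}
T.~Vidal, D.~Gribel, and P.~Jaillet.
\newblock Separable convex optimization with nested lower and upper constraints.
\newblock {\em INFORMS Journal on Optimization}, 1(1):71--90, 2019.

\end{thebibliography}

\end{document}
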